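# Minimal Ancillary Models for Non-Markovian Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary bosonic Gaussian environment with a rational, integrable power spectral density can be replaced by a linear quantum system driven by white noise. The known general constructions use passive oscillators in the vacuum state, one for each pole of the Laplace transform of the correlation function. This paper finds the smallest number of oscillators when all stationary linear quantum systems are admitted, including those with gain and squeezing. For every rational, integrable, positive semidefinite matrix spectrum, singular or not, this number is $\lceil (d+k)/2\rceil$. Here $d$ is the real McMillan degree of the correlation function, and $k$ counts state variables that the spectrum forces to be classical. The number can be as small as half the passive minimum. As an application, we treat continuous, piecewise analytic scalar spectra with finitely many algebraic singularities and exponentially decaying analytic tails. For these we find the exact coefficient of $\log^2(1/\varepsilon)$ in the number of oscillators needed for accuracy $\varepsilon$. If such a spectrum satisfies detailed balance, the coefficient is half of that for passive models.

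**Keywords:** Non-Markovian quantum systems; Linear quantum systems; Minimal realization; Quantum colored noise; Pseudomodes.

## 1. Introduction

Quantum filtering and feedback control are best developed for systems driven by quantum white noise [1]. An environment with memory produces colored noise instead. The Markovian theory can then be recovered by adding damped oscillators that generate this noise, an idea that goes back to the pseudomode method [2,3]. Each oscillator adds a tensor factor to the Hilbert space on which the master equation and the filter evolve, so it is natural to ask how many are necessary.

Xue, Nguyen, James, Shabani, Ugrinovskii and Petersen [4] used spectral factorization to realize any nonnegative, integrable rational spectrum by a linear quantum system. They closed by asking for more efficient representations. Networks of coupled oscillators were studied further in [5,6]. Müller and Strunz [7] proved that a correlation function with $\delta$ exponential terms and a nonnegative spectrum is realized by $\delta$ modes. Yuge [8] classified the minimal networks for a scalar spectrum.

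The exact realization theorems in these works concern *passive* models, which involve only annihilation operators and rest in the vacuum state. A general linear quantum system with $n$ modes can produce $2n$ exponentials, as noted for instance in [9]. The Brownian oscillator [10] is the familiar case $n=1$. However, the uncertainty relation and complete positivity restrict the coefficients of these exponentials. To our knowledge, it has not been determined which spectra $n$ general modes can realize.

Non-rational spectra must be approximated. For continuous spectra with algebraic singularities, $O(\log^2(1/\varepsilon))$ exponentials give accuracy $\varepsilon$ [11]; see also [12]. That bound does not impose physical realizability. A bound of the same order for passive models of certain compactly supported spectra is given in [13, Appendix A]. The optimal passive model of a finite-band $1/|\omega|$ spectrum is found in [14].

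This paper solves the minimal realization problem over all stationary linear quantum systems. Theorem 3 gives the exact number of modes for every rational, integrable matrix spectrum, with no assumption on its rank, its zeros or the multiplicity of its poles. The proof is constructive. Theorem 12 then gives matching upper and lower bounds, including the leading constant, for the scalar non-rational spectra of Assumption 10. For example, the zero-temperature spectrum $\omega^se^{-\omega}$ on $\omega>0$ requires asymptotically $\log^2(1/\varepsilon)/(4\pi^2s)$ modes, and the best passive model requires twice as many.

Section 2 reviews linear quantum systems. Section 3 states and proves the minimal realization theorem, and Section 4 applies it to non-rational spectra. Section 5 concludes. A quadrature estimate is proved in the appendix.

## 2. A brief review of linear quantum models

The symbols $\bar X$, $X^T$ and $X^\dagger$ denote the conjugate, transpose and adjoint of a matrix. Real and imaginary parts are taken entrywise, so the imaginary part of a Hermitian matrix is real and skew-symmetric.

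### 2.1 Quantum colored noise

A principal system is coupled to its environment by $\mathsf H_{pa}=\sum_{j=1}^m z_jx_j$. The $z_j$ are self-adjoint operators of the principal system. The $x_j$ are self-adjoint operators of a stationary, zero-mean bosonic Gaussian environment. The correlation function and the power spectral density are

$$C(t)=\langle x(t)x(0)^T\rangle=C(-t)^\dagger,\qquad S(\omega)=\int_{-\infty}^{\infty}C(t)e^{i\omega t}dt\ \ge 0 .$$

Two Gaussian environments with the same $C$, whether Hamiltonian or damped, give a finite-dimensional principal system the same reduced dynamics [15,9]. The coupling $i(c^\dagger z-z^\dagger c)$ of [4] is included by taking $x=(c+c^\dagger,\,-i(c-c^\dagger))^T$.

### 2.2 Linear quantum systems

Let $\xi$ be a vector of $2n$ self-adjoint operators with $[\xi_j,\xi_l]=2i\Theta_{jl}$, where $\Theta$ is real, skew-symmetric and invertible. After a real change of coordinates, these are the quadratures of $n$ modes. Take $\mathsf H_a=\frac12\xi^TR\xi$ with $R$ real symmetric, and $L_a=M\xi$ with $M$ complex. With vacuum input fields $B_a$,

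$$d\xi=A\xi\,dt+D\,dB_a+\bar D\,dB_a^{\#},\qquad A=2\Theta\big(R+\operatorname{Im}M^\dagger M\big),\quad D=-2i\Theta M^\dagger, \tag{1}$$

where $\#$ is the entrywise adjoint; see [16]. In a stationary state, $P=\langle\xi\xi^T\rangle$ satisfies $P\ge0$, $\operatorname{Im}P=\Theta$ and $AP+PA^T+DD^\dagger=0$. For real $H$, the operators $x=H\xi$ have the correlation function

$$C(t)=He^{At}PH^T,\qquad t\ge0. \tag{2}$$

**Definition 1.** A *model with $n$ modes* is a triple $(A,P,H)$, with $A\in\mathbb R^{2n\times2n}$, $H\in\mathbb R^{m\times 2n}$ and $P$ Hermitian, such that

$$P\ge0,\qquad AP+PA^T\le0,\qquad \det\operatorname{Im}P\ne0 .$$

It *realizes* $S$ if (2) holds. It is *stable* if $A$ is Hurwitz.

Every such triple comes from a physical system. Put $\Theta=\operatorname{Im}P$, factor $-(AP+PA^T)=DD^\dagger$, and set

$$R=\tfrac14(\Theta^{-1}A-A^T\Theta^{-1}),\qquad M^\dagger=\tfrac i2\Theta^{-1}D. \tag{3}$$

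Then (1) holds, and the zero-mean Gaussian state with second moments $P$ is stationary. Thermal or squeezed inputs only replace $DD^\dagger$ by another positive semidefinite matrix, so Definition 1 covers them too.

### 2.3 Passive models

We use the positive real lemma in the following form.

**Lemma 2** (Anderson [17]). *Let $A,G,H$ be complex matrices, with $A$ Hurwitz and $(H,A)$ observable. Suppose that $H(-i\omega-A)^{-1}G$ has a positive semidefinite Hermitian part for all real $\omega$. Then there is $P\ge0$ with $PH^\dagger=G$ and $AP+PA^\dagger\le0$. If $(A,G)$ is controllable, $P$ can be taken positive definite.*

The usual statement concerns real minimal realizations. The complex case follows by regarding the matrices as real-linear maps and averaging a solution with its conjugate under multiplication by $i$. The uncontrollable case follows by solving on the controllable subspace and padding with zeros.

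A model is *passive* if $\mathsf H_a=a^\dagger\Omega a$, $L_a=N_aa$ and $x=H_aa+\bar H_aa^\#$, with the annihilation operators $a$ in the vacuum state. Then $C(t)=H_ae^{F_at}H_a^\dagger$, where $F_a=-i\Omega-\frac12N_a^\dagger N_a$.

Let $S$ be rational and integrable. Let $\delta$ be the McMillan degree, over $\mathbb C$, of the Laplace transform of $C$. A passive model needs at least $\delta$ modes. Applying Lemma 2 to a minimal realization and normalizing $P$ to the identity gives one with exactly $\delta$ modes. This is the known passive minimum [4,7,8].

## 3. Minimal models for rational power spectral densities

### 3.1 Preliminary remarks

Throughout this section, $S\not\equiv0$ is an $m\times m$ rational, integrable function with $S(\omega)\ge0$ on $\mathbb R$. Take a minimal *real* realization of $[\operatorname{Re}C,\ \operatorname{Im}C]$ and call its dimension $d$. Thus

$$C(t)=He^{At}G,\qquad t\ge0,$$

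where $A\in\mathbb R^{d\times d}$ is Hurwitz, $H$ is real and $G$ is complex. The pair $(H,A)$ is observable, and $(A,[\operatorname{Re}G,\operatorname{Im}G])$ is controllable. Since $d$ is also the McMillan degree of $[C,\bar C]$, we have $\delta\le d\le2\delta$.

Define

$$Q(P)=-(AP+PA^T),\qquad \mathcal P=\{P=P^\dagger:\ Q(P)\ge0,\ PH^T=G\}.$$

The set $\mathcal P$ is convex, and it is nonempty by Lemma 2. Its elements are positive semidefinite because $A$ is Hurwitz. With $X(\omega)=(i\omega-A^T)^{-1}H^T$, every Hermitian $P$ satisfies $X^\dagger Q(P)X=X^\dagger PH^T+HPX$. Hence

$$S=X^\dagger G+G^\dagger X=X^\dagger Q(P)X,\qquad P\in\mathcal P. \tag{4}$$

Next, define

$$\begin{aligned}
\mathcal R&=\{b\in\mathbb C^d:\ X^\dagger bb^\dagger X\le cS\text{ on }\mathbb R\text{ for some }c>0\},\\
\mathcal N&=\mathcal R^\perp,\qquad \mathcal Z=\operatorname{Ran}H^T+\mathcal N+A^T\mathcal N\subset\mathbb C^d .
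\end{aligned}$$

The space $\mathcal N$ records where $S$ degenerates on the real line and at infinity. Lemma 6 will show that all elements of $\mathcal P$ agree on $\mathcal Z$. Therefore

$$k=\dim\{w\in\mathcal Z\cap\mathbb R^d:\ (\operatorname{Im}P)w=0\} \tag{5}$$

does not depend on the choice of $P\in\mathcal P$. It counts state variables that commute with all others, whichever $P$ is chosen.

### 3.2 The minimal number of modes

**Theorem 3.** *Let $S\not\equiv0$ be a rational, integrable, positive semidefinite $m\times m$ power spectral density. The smallest number of modes of a model realizing $S$ is*

$$n_{\min}=\Big\lceil\frac{d+k}{2}\Big\rceil .$$

*The minimum is attained by a stable model with vacuum inputs.*

The proof follows four lemmas. Write $\kappa(P)=\dim\ker\operatorname{Im}P$, and note that $d+\kappa(P)$ is even. The first two lemmas reduce the problem to minimizing $\kappa$ on $\mathcal P$. The other two carry out this minimization.

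**Lemma 4.** *If a model with $n$ modes realizes $S$, then $2n\ge d+\kappa(P)$ for some $P\in\mathcal P$.*

**Proof.** Let the model be $(A_1,P_1,H_1)$ and put $G_1=P_1H_1^T$. Let $\mathcal W\subset\mathbb R^{2n}$ consist of the finite sums $v=\sum_j(A_1^T)^jH_1^Tu_j$ with $u_j\in\mathbb R^m$. Set $Tv=\sum_j(A^T)^jH^Tu_j$. Both realizations give $C$, so

$$G_1^\dagger e^{A_1^Tt}v=\sum_jC^{(j)}(t)^\dagger u_j=G^\dagger e^{A^Tt}Tv,\qquad t\ge0 .$$

If $v=0$, the real vector $Tv$ must vanish by controllability. Thus $T:\mathcal W\to\mathbb R^d$ is well defined. It is onto by observability, and on $\mathcal W$ we have

$$TA_1^T=A^TT,\qquad TH_1^T=H^T,\qquad G_1^\dagger=G^\dagger T .$$

Let $\mathcal U=\ker T$, and extend $T$ to the complexification $\mathcal W_{\mathbb C}$. Choose a complex-linear right inverse $\Gamma$ of $T$ whose range is orthogonal to $\mathcal U_{\mathbb C}$ for the form $P_1$. To obtain one, take any right inverse and subtract its projection onto $\mathcal U_{\mathbb C}$, which is possible because $P_1\ge0$.

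Put $P=\Gamma^\dagger P_1\Gamma$. Since $v-\Gamma Tv\in\mathcal U_{\mathbb C}$,

$$v^\dagger P_1\Gamma w=(Tv)^\dagger Pw,\qquad v\in\mathcal W_{\mathbb C},\ w\in\mathbb C^d. \tag{6}$$

Taking $v=H_1^Tu$ gives $HP=G_1^\dagger\Gamma=G^\dagger$. Taking $v=A_1^T\Gamma w$ gives

$$w^\dagger(AP+PA^T)w=(\Gamma w)^\dagger(A_1P_1+P_1A_1^T)\Gamma w\le0 .$$

Hence $P\in\mathcal P$.

For real $w$, the vector $\operatorname{Im}(\Gamma w)$ lies in $\mathcal U$, because $T$ is real. So the real vectors $w\in\ker\operatorname{Im}P$ for which $\Gamma w$ is real form a space of dimension at least $\kappa(P)-\dim\mathcal U$. For these vectors, the imaginary part of (6) gives $v^T(\operatorname{Im}P_1)\Gamma w=0$ for all $v\in\mathcal W$.

Since $\operatorname{Im}P_1$ is invertible, the vectors annihilating $\mathcal W$ in this way form a space of dimension $2n-d-\dim\mathcal U$. As $\Gamma$ is injective,

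$$\kappa(P)-\dim\mathcal U\le2n-d-\dim\mathcal U .\qquad\square$$

Adding a conjugate partner to each classical variable is a known device [16,18]. Here it must preserve $Q(P)$, which may be singular, and it must produce a stable system.

**Lemma 5.** *For each $P\in\mathcal P$, a stable model with $(d+\kappa(P))/2$ modes realizes $S$.*

**Proof.** Write $P=V+i\Theta$ and $Q=Q(P)=DD^\dagger$.

First, $V>0$. Suppose $w$ is real and $w^TPw=0$. The function $w^Te^{At}Pe^{A^Tt}w$ is nonnegative and nonincreasing, so $Pe^{A^Tt}w=0$ for $t\ge0$. Then $G^\dagger e^{A^Tt}w=0$, and controllability gives $w=0$.

If $\kappa(P)=0$, the triple $(A,P,H)$ is the required model. Otherwise, let the columns of $E$ be a real orthonormal basis of $\ker\Theta$. We claim that the pair

$$\big(E^TAE,\ E^T[\operatorname{Re}D,\operatorname{Im}D]\big) \tag{7}$$

is controllable. If not, there are $v\neq0$ and $\lambda$ such that $y=Ev$ satisfies $E^TA^Ty=\lambda v$ and $D^Ty=D^\dagger y=0$. Then $(\operatorname{Re}Q)y=(\operatorname{Im}Q)y=0$. The second equation and $\Theta y=0$ give $\Theta A^Ty=0$. Hence $A^Ty=EE^TA^Ty=\lambda y$, so $\operatorname{Re}\lambda<0$. The first equation now gives the contradiction

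$$0=y^\dagger(\operatorname{Re}Q)y=-2(\operatorname{Re}\lambda)\,y^\dagger Vy>0 .$$

As the complex matrix $D_2$ varies, $\operatorname{Im}(DD_2^\dagger)$ takes every value $[\operatorname{Re}D,\operatorname{Im}D]F$ with $F$ real. Put $Y=AE+\operatorname{Im}(DD_2^\dagger)$. By pole placement for (7), we can choose $D_2$ so that $A_{22}=-Y^TE$ is Hurwitz. Since $I-EE^T$ projects onto $\operatorname{Ran}\Theta$, there is a real $A_{21}$ with $\Theta A_{21}^T=-(I-EE^T)Y$. Define

$$\tilde A=\begin{bmatrix}A&0\\A_{21}&A_{22}\end{bmatrix},\quad
\tilde\Theta=\begin{bmatrix}\Theta&E\\-E^T&0\end{bmatrix},\quad
\tilde Q=\begin{bmatrix}D\\D_2\end{bmatrix}\begin{bmatrix}D\\D_2\end{bmatrix}^\dagger+\begin{bmatrix}0&0\\0&Q_2\end{bmatrix}.$$

The matrix $\tilde A$ is Hurwitz. The matrix $\tilde\Theta$ is invertible, because $\operatorname{Ran}E=\ker\Theta$ is orthogonal to $\operatorname{Ran}\Theta$. Consider the equation

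$$\tilde A\tilde\Theta+\tilde\Theta\tilde A^T+\operatorname{Im}\tilde Q=0. \tag{8}$$

Its $(1,1)$ block holds by the definition of $Q$. Its $(1,2)$ block reads $Y+\Theta A_{21}^T+EA_{22}^T=0$ and holds by construction. Its $(2,2)$ block prescribes only the skew-symmetric matrix $\operatorname{Im}Q_2$. We take $\operatorname{Re}Q_2$ to be a large multiple of the identity, so that $Q_2\ge0$.

Let $\tilde P\ge0$ solve $\tilde A\tilde P+\tilde P\tilde A^T+\tilde Q=0$. Uniqueness for Lyapunov equations shows that $\operatorname{Im}\tilde P=\tilde\Theta$, by (8), and that the $(1,1)$ block of $\tilde P$ is $P$. Therefore $(\tilde A,\tilde P,[H,\,0])$ is a stable model realizing $S$. $\square$

The next lemma identifies the directions in which $P$ can move. The link between such directions and spectral zeros is familiar from classical stochastic realization theory [19]; for scalar passive models see [8]. We give a direct proof that also covers singular $S$. Its unitary factorization step is taken from Rantzer [20].

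**Lemma 6.** *All elements of $\mathcal P$ agree on $\mathcal Z$. The set $\mathcal P_0=\{P\in\mathcal P:\ker Q(P)=\mathcal N\}$ is nonempty. If $P\in\mathcal P_0$ and $\Delta=\Delta^\dagger$ vanishes on $\mathcal Z$, then $P+\tau\Delta\in\mathcal P_0$ for all small real $\tau$.*

**Proof.** By (4), $\operatorname{Ran}Q(P)\subset\mathcal R$ for every $P\in\mathcal P$. Conversely, let $b\in\mathcal R$ and solve $Q(P_b)=bb^\dagger$. For small $\tau>0$ we have $S-\tau X^\dagger bb^\dagger X\ge0$. So Lemma 2 applies with $G-\tau P_bH^T$ in place of $G$. Adding $\tau P_b$ to the resulting solution gives $P\in\mathcal P$ with $Q(P)\ge\tau bb^\dagger$.

Thus $\mathcal R$ is the union of the ranges of the matrices $Q(P)$. By convexity, one of maximal rank has range $\mathcal R$, so $\mathcal P_0\ne\emptyset$. Fix $P_0\in\mathcal P_0$.

Let $\mathcal Z'$ be the subspace on which all elements of $\mathcal P$ agree. It contains $\operatorname{Ran}H^T$. For $y\in\mathcal N$ and $P\in\mathcal P$,

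$$APy+PA^Ty=0. \tag{9}$$

Hence $\mathcal N_1=\mathcal N\cap\mathcal Z'$ satisfies $A^T\mathcal N_1\subset\mathcal Z'$. To prove $\mathcal Z\subset\mathcal Z'$, it is enough to show that $\mathcal N_1=\mathcal N$.

Suppose not. For Hermitian $\Delta$ vanishing on $\mathcal Z'$, the matrix $Q(P_0+\Delta)$ vanishes on $\mathcal N_1$. It cannot be positive definite on $\mathcal N_1^\perp$, since then $P_0+\Delta$ would lie in $\mathcal P$ and violate (9). Separating this affine family from the positive definite cone gives a nonzero $Y\ge0$, supported on $\mathcal N_1^\perp$, with

$$\operatorname{tr}\,YQ(P_0+\Delta)\le0\quad\text{for all such }\Delta .$$

Taking $\Delta=0$ shows that $\operatorname{Ran}Y\subset\mathcal N$. An affine function bounded above is constant, so $\Pi(YA+A^TY)\Pi=0$, where $\Pi$ is the orthogonal projector onto $\mathcal Z'^\perp$.

Write $Y=WW^\dagger$ with $W$ injective, and put $E=\Pi W$ and $F=\Pi A^TW$. Then $EF^\dagger+FE^\dagger=0$, so $(F-E)(F-E)^\dagger=(F+E)(F+E)^\dagger$. It follows that $F-E=(F+E)U$ for a unitary $U$. Take an eigenvector, $Uv=\mu v$, and set $y=Wv$. Then $0\ne y\in\mathcal N\cap\mathcal N_1^\perp$ and

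$$(1-\mu)\Pi A^Ty=(1+\mu)\Pi y .$$

If $\mu=1$, then $y\in\mathcal Z'$. If $\mu\ne1$, then $A^Ty=\lambda y+z$, where $z\in\mathcal Z'$ and $\lambda=(1+\mu)/(1-\mu)$ is purely imaginary. By (9), $Py=-(A+\lambda)^{-1}Pz$ is independent of $P$, so again $y\in\mathcal Z'$. In both cases $y\in\mathcal N_1$, a contradiction.

Finally, if $\Delta\mathcal Z=0$, then $\Delta H^T=0$ and $Q(\Delta)\mathcal N=0$. The last assertion follows because $Q(P)$ is positive definite on $\mathcal N^\perp$. $\square$

**Lemma 7.** *There is $P\in\mathcal P$ with $\kappa(P)\le k+1$.*

**Proof.** Choose $P\in\mathcal P_0$ for which $\Theta=\operatorname{Im}P$ has maximal rank. Let the columns of $E$ be a real orthonormal basis of $\ker\Theta$.

For $u\in\mathcal Z^\perp$, Lemma 6 gives $P+\tau uu^\dagger\in\mathcal P_0$ for small $\tau$. In the imaginary part of this matrix, the Schur complement of the block on $\operatorname{Ran}\Theta$ is

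$$\tau\operatorname{Im}(vv^\dagger)+O(\tau^2),\qquad v=E^Tu .$$

Maximality of the rank forces $\operatorname{Im}(vv^\dagger)=0$. Thus every element of the complex subspace $E^T\mathcal Z^\perp$ is a complex multiple of a real vector. This subspace cannot contain independent real vectors $v_1,v_2$, because $v_1+iv_2$ is not such a multiple. Hence it lies in $\mathbb Cv_0$ for some real $v_0$.

If $a$ is real and orthogonal to $v_0$, then $Ea\perp\mathcal Z^\perp$. So $Ea$ belongs to the space in (5), which proves $k\ge\kappa(P)-1$. $\square$

**Proof of Theorem 3.** Lemmas 4 and 5 give $2n_{\min}=d+\min_{\mathcal P}\kappa$, with the minimum attained by a stable model. By (5) and Lemma 6, $\kappa(P)\ge k$ on $\mathcal P$. By Lemma 7, the minimum of $\kappa$ is therefore $k$ or $k+1$. Since $d+\kappa(P)$ is even, the formula follows. Equation (3) supplies the Hamiltonian and the coupling operators. $\square$

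### 3.3 Closed formulas

**Corollary 8.** *Let $S$ be as in Theorem 3.*

*(a) If $S(\omega)\ge c(1+\omega^2)^{-1}I$ for some $c>0$, then $k=m-\operatorname{rank}\operatorname{Im}G$. In particular, a scalar spectrum of this kind has $n_{\min}=\lceil d/2\rceil$ if it is not even, and $n_{\min}=\lceil(d+1)/2\rceil$ if it is even.*

*(b) Let $m=1$, let the real zeros $\omega_l$ of $S$ have orders $2\mu_l$, and let $S(\omega)\asymp\omega^{-2\nu}$ at infinity. Suppose that these zeros, if any, and their orders are symmetric about the origin. Put $\zeta=\nu+\sum_l\mu_l$, and let $d_c$ be the McMillan degree of $\operatorname{Im}C$. Then $k=\max\{0,\zeta-d_c\}$.*

**Proof.** (a) Here $\mathcal R=\mathbb C^d$ and $\mathcal Z=\operatorname{Ran}H^T$. The matrix $H^T$ is injective by (4), and $(\operatorname{Im}P)H^T=\operatorname{Im}G$. For $m=1$, we have $\operatorname{Im}G=0$ exactly when $S$ is even.

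(b) A vector $b$ lies in $\mathcal R$ exactly when $X^\dagger b$ vanishes to order at least $\mu_l$ at each $\omega_l$ and is $O(|\omega|^{-\nu})$. So $\mathcal N$ is spanned by the vectors $(i\omega_l-A^T)^{-j}H^T$ for $1\le j\le\mu_l$ and $(A^T)^jH^T$ for $0\le j\le\nu-2$. With $q(s)=\prod_l(s-i\omega_l)^{\mu_l}$, partial fractions give

$$\mathcal Z=\{(f/q)(A^T)H^T:\ f\text{ a polynomial},\ \deg f<\zeta\}.$$

Counting the zeros of the polynomial $|\det(i\omega-A)|^2S(\omega)$ shows that $\zeta\le d$. By observability, this parametrization of $\mathcal Z$ is injective.

For $P\in\mathcal P$,

$$PX(\omega)-(i\omega+A)^{-1}G=-(i\omega+A)^{-1}Q(P)X(\omega).$$

The right side vanishes to order at least $\mu_l$ at $\omega_l$ and is $O(|\omega|^{-\nu-1})$. Comparing expansions at these points gives

$$P\,(f/q)(A^T)H^T=(f/q)(-A)\,G .$$

By symmetry, $q$ is real. So $k$ is the dimension of the space of real $f$ with $\deg f<\zeta$ and $f(-A)\operatorname{Im}G=0$. The minimal polynomial of $A$ on the vector $\operatorname{Im}G$ has degree $d_c$, and the result follows. $\square$

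As an example, take

$$S(\omega)=\frac{p(\omega)}{\prod_{j=1}^{\delta}(\omega^2+\lambda_j^2)},\qquad\lambda_j>0,$$

where the polynomial $p$ is positive on $\mathbb R$, has degree $2\delta-2\nu$ with $\nu\ge1$, and is coprime to the denominator. Then $d=\delta$, and a passive model needs $\delta$ modes. If $\nu=1$ and $p$ is not even, then $n_{\min}=\lceil\delta/2\rceil$. If $p$ is even, then $n_{\min}=\lceil(\delta+\nu)/2\rceil$. The poles alone therefore do not determine the answer.

For instance, the single mode

$$A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\qquad P=\begin{bmatrix}2&-i\\i&2\end{bmatrix},\qquad H=[1,\ 1]$$

realizes $S(\omega)=6(2\omega^2+\omega+4)/\big((\omega^2+1)(\omega^2+4)\big)$.

**Remark 9.** The noise $c=H_aa$ treated in [4] corresponds to $C=C_c\,vv^\dagger$, where $C_c(t)=\langle c(t)c^\dagger(0)\rangle$ and $v=(1,-i)^T$. Since $v\perp\bar v$, we have $d=2\delta$ and $n_{\min}=\delta$. In that case the construction of [4], with a minimal spectral factor, is optimal among all linear quantum systems. In every case, our model has a Hamiltonian, coupling operators and vacuum inputs. It can therefore serve as the ancillary system in the augmented model and the whitening filter of [4].

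## 4. Application to non-rational spectra

### 4.1 The number of modes for a given accuracy

**Assumption 10.** The scalar spectrum $S\ge0$ is continuous, and it is real analytic outside a finite nonempty set $\Sigma$. Moreover:

1. For each $\sigma\in\Sigma$, there are $\alpha_\sigma>0$ and functions $h,g_+,g_-$ analytic at $0$ such that, for small $u>0$,
$$S(\sigma\pm u)=h(\pm u)+u^{\alpha_\sigma}g_\pm(u),\qquad g_+(0)\ne e^{i\pi\alpha_\sigma}g_-(0).$$
2. The two tails $S(\pm\omega)$, for large $\omega>0$, extend analytically to a region $|z|>R_0$, $|\arg z|<\theta_0$. They are $O(e^{-c|z|})$ there for some $c>0$.

The condition on $g_\pm(0)$ says that the singularity has order exactly $\alpha_\sigma$. The tails may vanish identically. We put $\alpha_\sigma=\infty$ for $\sigma\notin\Sigma$.

**Definition 11.** Let $n(\varepsilon)$ be the smallest number of modes of a model whose correlation function $\hat C$ satisfies $\int_{\mathbb R}|C-\hat C|\,dt\le\varepsilon$. Let $n_p(\varepsilon)$ be the same minimum over passive models.

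**Theorem 12.** *Under Assumption 10, as $L=\log(1/\varepsilon)\to\infty$,*

$$n(\varepsilon)=\frac{L^2}{4\pi^2}\sum_{\sigma\in\Sigma\cup(-\Sigma)}\frac1{\min\{\alpha_\sigma,\alpha_{-\sigma}\}}+O(L^{3/2}),$$

$$n_p(\varepsilon)=\frac{L^2}{2\pi^2}\sum_{\sigma\in\Sigma}\frac1{\alpha_\sigma}+O(L^{3/2}).$$

*The same formulas hold if one requires instead that $\hat C$ be integrable and that its spectrum satisfy $\sup_\omega|S-\hat S|\le\varepsilon$. The implied constants depend on $S$.*

The approximation tools in the proof are classical. For one singularity, the passive constant corresponds to the rate of best rational approximation of $|x|^\alpha$ [21,22]. The lower bound adapts Newman's inequality [23] and the duality method of Andersson [24]. The upper bound uses tapered nodes [25], whose symmetry Theorem 3 turns into a saving of modes.

**Proof.** Since $\sup|S-\hat S|\le\int|C-\hat C|$, it is enough to prove the lower bounds for the first error and the upper bounds for the second.

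*A contour formula.* Deform each interval of $\mathbb R\setminus\Sigma$ into the lower half-plane, going vertically to a small depth $\rho$ at its finite endpoints. For $\psi$ bounded and continuous on $\operatorname{Im}z\le0$ and analytic inside, Cauchy's theorem gives

$$\frac1{2\pi}\int_{\mathbb R}S\psi\,d\omega=\sum_{\sigma\in\Sigma}\int_0^\rho y^{\alpha_\sigma}g_\sigma(y)\psi(\sigma-iy)\,dy+\frac1{2\pi}\int_\gamma S\psi\,dz, \tag{10}$$

where

$$g_\sigma(y)=\frac{e^{-i\pi\alpha_\sigma/2}g_+(-iy)-e^{i\pi\alpha_\sigma/2}g_-(iy)}{2\pi i},\qquad g_\sigma(0)\ne0 .$$

The contour $\gamma$ consists of finitely many horizontal segments at depth $\rho$ and two descending rays inside the sectors of Assumption 10. On each piece, $S$ denotes the continuation from the corresponding interval. We fix $\rho$ so small that each $g_\sigma$ is analytic on $|y|\le3\rho$ and satisfies $\operatorname{Re}(g_\sigma/g_\sigma(0))\ge\frac12$ there.

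*Lower bounds.* Let a model with $n$ modes satisfy $\sup|S-\hat S|\le e^{-L}$. Let $-\lambda_1,\dots,-\lambda_q$ be the eigenvalues of its matrix $A$ with negative real part, counted with multiplicity, so that $q\le2n$. For the passive bound, use $F_a$ instead, so that $q\le n$. Put

$$B(z)=\prod_{j=1}^q\frac{iz-\lambda_j}{iz+\bar\lambda_j}.$$

In the lower half-plane, $|B|\le1$ and $B\hat S$ is bounded and analytic.

Fix $r>0$ smaller than $\rho$ and smaller than half the distance between any two points of $\Sigma\cup(-\Sigma)$. Put $\ell=\lceil\sqrt L\rceil$ and $\eta_0=re^{-\ell}$. For $\sigma\in\Sigma$ and $0<\eta\le\eta_0$, take

$$\psi(z)=B(z)\,\overline{B(2\sigma-\bar z)}\;\frac{\eta^\ell}{(\eta+i(z-\sigma))^{\ell+1}} .$$

Then $\int\hat S\psi\,d\omega=0$ and $\int|\psi|\,d\omega\le\pi$, so the left side of (10) is $O(e^{-L})$. On $\gamma$ and on the other vertical cuts, $|\psi|\le r^{-1}e^{-\ell^2}=O(e^{-L})$. On the cut at $\sigma$, the function $\psi$ is nonnegative. Dividing (10) by $g_\sigma(0)$ and taking real parts gives

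$$\int_0^\rho y^{\alpha_\sigma}|B(\sigma-iy)|^2\frac{\eta^\ell}{(\eta+y)^{\ell+1}}\,dy=O(e^{-L}).$$

Take $\eta=\eta_0e^{-j}$ and keep only the range $\eta/e\le y\le\eta$. Uniformly in $j\ge0$,

$$\int_{\eta/e}^{\eta}|B(\sigma-iy)|^2\frac{dy}y\le\exp\big(-L+\alpha_\sigma j+O(\sqrt L)\big).$$

Apply Jensen's inequality and sum over the integers $0\le j\le L/\alpha_\sigma$. This yields

$$I_\sigma:=\int_0^{\eta_0}\log\frac1{|B(\sigma-iy)|^2}\,\frac{dy}y\ \ge\ \frac{L^2}{2\alpha_\sigma}-O(L^{3/2}). \tag{11}$$

Define $I_\sigma$ by the same integral for $\sigma\in-\Sigma$. With $w=\lambda_j-i\sigma$, the $j$th factor of $B$ contributes to $I_\sigma$ the amount

$$2\int_0^{\eta_0}\log\Big|\frac{y+\bar w}{y-w}\Big|\frac{dy}y\le2\int_0^{\eta_0}\log\Big|\frac{y+|w|}{y-|w|}\Big|\frac{dy}y .$$

This is at most $\pi^2$, the value obtained by integrating over $(0,\infty)$. It is $O(e^{-\ell})$ if $|w|\ge r$, which holds for all but at most one $\sigma$. Therefore

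$$\sum_{\sigma\in\Sigma\cup(-\Sigma)}I_\sigma\le q\big(\pi^2+O(e^{-\ell})\big). \tag{12}$$

With $q\le n$, inequalities (11) and (12) give the passive bound. For a general model, the $\lambda_j$ are closed under conjugation, so $I_\sigma=I_{-\sigma}$. Then (11) holds on $\Sigma\cup(-\Sigma)$ with $\min\{\alpha_\sigma,\alpha_{-\sigma}\}$ in place of $\alpha_\sigma$. With $q\le2n$, this gives the general bound.

*Upper bounds.* For $\psi(z)=e^{-izt}$ with $t>0$, the left side of (10) is $C(t)$. Regard $e^{-izt}$ as an analytic function of $z$ with values in $L^1(0,\infty)$. Its norm is $1/|\operatorname{Im}z|$.

Truncate the rays of $\gamma$ at length $O(L)$. Divide what remains of $\gamma$ into $O(\log L)$ segments, with lengths growing geometrically along the rays. This can be done so that the integrand is analytic and bounded in a neighborhood of each segment whose width is comparable to its length. Gauss quadrature then converges at a fixed geometric rate on each segment. Hence $O(L\log L)$ decaying exponentials approximate the integral over $\gamma$ with error $O(e^{-L})$.

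For the cut at $\sigma$, use Lemma A.1 of the appendix with a parameter $\alpha\le\alpha_\sigma$. It gives at most $L^2/(2\pi^2\alpha)+O(L^{3/2})$ exponentials $e^{-(y_j+i\sigma)t}$, where the $y_j>0$ depend only on $\alpha$, $\rho$ and $L$. Altogether we obtain an exponential sum $\tilde C$ with

$$\|C-\tilde C\|_{L^1(0,\infty)}\le\varepsilon_1,$$

where $\varepsilon_1$ is a constant multiple of $L^2e^{-L}$.

Two more real exponents make the spectrum positive. First subtract $i\operatorname{Im}\tilde C(0)\,e^{-\Lambda_1t}$, with $\Lambda_1$ so large that this term has norm at most $\varepsilon_1$. The sum is now real at $t=0$. Its spectrum $\tilde S$ therefore satisfies $\tilde S\ge-4\varepsilon_1$ and $|\tilde S|\le K/\omega^2$ for some finite $K$. Next add $5\varepsilon_1\Lambda e^{-\Lambda t}$, with $5\varepsilon_1\Lambda^2>K$. The resulting function $\hat C$ has spectrum

$$\hat S=\tilde S+\frac{10\varepsilon_1\Lambda^2}{\Lambda^2+\omega^2}.$$

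This is at least $\varepsilon_1$ for $|\omega|\le\Lambda$, and at least $(5\varepsilon_1\Lambda^2-K)/\omega^2$ otherwise. So Corollary 8(a) applies to $\hat S$. Also, $\int_{\mathbb R}|C-\hat C|\le14\varepsilon_1$. Running the construction with $L+3\log L$ in place of $L$ makes the error smaller than $\varepsilon$ for large $L$. It changes the leading terms of the counts by $O(L\log L)$.

For the passive bound, take $\alpha=\alpha_\sigma$ and use one mode per exponential, as in Section 2.3.

For the general bound, take $\alpha=\min\{\alpha_\sigma,\alpha_{-\sigma}\}$, so that cuts at $\sigma$ and $-\sigma$ use the same $y_j$. The real degree $d$ of $\hat C$ is the size of the set formed by its exponents and their conjugates. Thus

$$d\le\frac{L^2}{2\pi^2}\sum_{\sigma\in\Sigma\cup(-\Sigma)}\frac1{\min\{\alpha_\sigma,\alpha_{-\sigma}\}}+O(L^{3/2}).$$

By Theorem 3 and Corollary 8(a), at most $d/2+1$ modes realize $\hat S$. $\square$

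**Corollary 13.** *Let $S$ satisfy Assumption 10. If $\Sigma=\{0\}$, or if $S(-\omega)=e^{-\beta\omega}S(\omega)$ for some finite $\beta$, then $n(\varepsilon)/n_p(\varepsilon)\to\frac12$ as $\varepsilon\to0$.*

**Proof.** The exponent $\alpha_\sigma$ is the order of the jump across the cut in (10). It is unchanged by reflection and by multiplication with a nonvanishing analytic function. So $\alpha_{-\sigma}=\alpha_\sigma$ in both cases, and the two sums in Theorem 12 coincide. $\square$

### 4.2 Illustrative examples

Let $J$ be a density on $(0,\infty)$. At zero temperature, $S=J$ for $\omega>0$ and $S=0$ otherwise. At inverse temperature $\beta$, we have $S(\omega)=\operatorname{sgn}(\omega)J(|\omega|)/(1-e^{-\beta\omega})$. Theorem 12 gives the following limits.

| $J(\omega)$ | Temperature | $\lim n/L^2$ | $\lim n_p/L^2$ |
|---|---|---|---|
| $\omega^se^{-\omega/\omega_c}$, $s>0$ | zero | $1/(4\pi^2s)$ | $1/(2\pi^2s)$ |
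| $\omega e^{-\omega/\omega_c}$ | positive | $1/(4\pi^2)$ | $1/(2\pi^2)$ |
| $\sqrt{(\omega-a)(b-\omega)}$ on $[a,b]$, $a>0$ | positive | $2/\pi^2$ | $4/\pi^2$ |
| the same band | zero | $2/\pi^2$ | $2/\pi^2$ |

In the last row, no singularity has a mirror image, and passive models are already optimal to leading order.

## 5. Conclusions

We have determined the smallest linear quantum system that generates a bosonic Gaussian noise with a given rational, integrable spectrum. Its size depends on the real McMillan degree and on the number of state variables forced to be classical. It lies between half the passive minimum and the passive minimum, and both extremes occur. For the non-rational spectra of Assumption 10, we have also found the leading term of the optimal number of modes.

These results count modes. A squeezed or thermally occupied mode may need more Fock levels than a vacuum mode, so the smallest model need not be the cheapest to simulate. That trade-off remains open here, as do sharp counts for discontinuous or unbounded spectra on finite time intervals.

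## Appendix A. Quadrature on a vertical cut

The rule below has a linearly decreasing node density. Such densities are studied in [25], and a cotangent contour argument for them is used for power functions in [26].

**Lemma A.1.** *Let $\sigma\in\Sigma$ and $0<\alpha\le\alpha_\sigma$. For large $L$, the function*

$$t\mapsto\int_0^\rho y^{\alpha_\sigma}g_\sigma(y)e^{-yt}dy$$

*lies within $O(L^2e^{-L})$, in $L^1(0,\infty)$, of a linear combination of at most $L^2/(2\pi^2\alpha)+O(L^{3/2})$ functions $e^{-y_jt}$. The rates $y_j>0$ depend only on $\alpha$, $\rho$ and $L$.*

**Proof.** Put $y=\rho e^{-u}$. The integral becomes $\int_0^\infty f(u)\,du$, where $f(u)=y^{\alpha_\sigma+1}g_\sigma(y)e^{-yt}$ takes values in $L^1(0,\infty)$. For $\operatorname{Re}u\ge-1$ and $|\operatorname{Im}u|<\pi/2$, this function is analytic and

$$\|f(u)\|=O\big(e^{-\alpha\operatorname{Re}u}/\cos(\operatorname{Im}u)\big). \tag{A.1}$$

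Introduce the entire function

$$\chi(u)=\pi^{-1/2}\int_{-\infty}^{u-1-\sqrt L}e^{-w^2}dw .$$

On $|\operatorname{Im}u|\le2$ it is uniformly bounded, and it is $O(e^{-L})$ there when $\operatorname{Re}u\le1$. For real $u\ge1+2\sqrt L$ we have $0\le1-\chi(u)\le e^{-L}$. So Gauss quadrature with $O(L)$ nodes on each of $O(\sqrt L)$ unit intervals approximates $\int_0^\infty(1-\chi)f\,du$ with error $O(e^{-L})$.

For the remaining part, put $\theta=\pi/2-1/L$ and

$$\Phi(u)=u+\frac{Lu-\alpha u^2/2}{2\pi\theta}.$$

On $[0,L/\alpha]$ we have $\Phi'\ge1$ and $\operatorname{Im}\Phi(u+iv)=v\Phi'(u)$. Choose $a\in[0,1]$ and $b\in[L/\alpha-1,L/\alpha]$ at which $\Phi\in\mathbb Z+\frac12$. The ranges $[0,a]$ and $[b,\infty)$ contribute $O(e^{-L})$ to $\int\chi f\,du$.

Let $u_j$ be the points of $(a,b)$ at which $\Phi$ is an integer. Their number is at most

$$\Phi(L/\alpha)=\frac{L^2}{2\pi^2\alpha}+O(L).$$

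They are the only poles of $\cot\pi\Phi$ in the rectangle $a\le\operatorname{Re}u\le b$, $|\operatorname{Im}u|\le\theta$. The residue theorem and Cauchy's theorem give

$$\sum_j\frac{(\chi f)(u_j)}{\Phi'(u_j)}-\int_a^b\chi f\,du=\oint\chi f\,\Big(\frac{\cot\pi\Phi}{2i}\pm\frac12\Big)du,$$

with the upper sign on the upper half of the boundary and the lower sign on the lower half.

The bracket has modulus $|w|/|1-w|$, where $w=e^{\pm2\pi i\Phi}$. At the point $u+iv$ we have $|w|=e^{-2\pi|v|\Phi'(u)}$. The denominator is bounded below uniformly in $L$. Indeed, on the vertical sides, $\operatorname{Re}\Phi$ differs from a half-integer by $\alpha v^2/(4\pi\theta)$. So $\operatorname{Re}w\le0$ there for $|v|$ below a fixed $v_0\in(0,1)$. On the rest of the boundary, $|w|\le e^{-2\pi v_0}$.

On the horizontal sides, $|w|\le e^{-L+\alpha u}$, so the integrand is $O(Le^{-L})$ by (A.1). The same bound holds on the left side because $\chi=O(e^{-L})$, and on the right side because $e^{-\alpha b}=O(e^{-L})$. The boundary has length $O(L)$, so the total error is $O(L^2e^{-L})$. All nodes used depend only on $\alpha$ and $L$, and each gives a rate $y_j=\rho e^{-u_j}>0$. $\square$
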